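# The Price of Data Islands: Exact Efficiency Bounds for Federated Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated covariate shift adaptation, several sources estimate the risk of a model on an unlabeled target, and each source knows only its own density ratio. Averaging local estimates is cheap, but it can be far less accurate than pooling the data. We determine the exact trade-off between these extremes. Suppose that the ratios are defined on $M$ cells, the sources hold $n$ labeled records, and a protocol may send $B$ bits and leak $\Lambda\le B$ bits about the records, where $n+B=o(M)$. If $\Lambda\sim\tau n\log_2(M/(n+B))$ with $0<\tau\le1$, the local asymptotic minimax variance equals that of the best two-phase sampling design with sampling fraction $\tau$. One algorithm attains it, and no interactive protocol does better. The converse includes a convolution theorem and gives the exact error probability of choosing between two hyperparameters.

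**Keywords:** Federated learning; covariate shift; efficiency bound; communication; information leakage.

**AMS Subject Classification:** 62G20, 62B15, 68Q11

## 1. Introduction

Under covariate shift, the features have different distributions in the source and target domains, but the output depends on them in the same way [2]. The risk on an unlabeled target can then be estimated by reweighting source records, and hyperparameters can be chosen by comparing such estimates [3]. Xu *et al.* [1] studied this task when the sources are data islands, which they call the FedCS setting. In their estimate, FedDAE, every source uses its own density ratio, and the results are averaged with inverse-variance weights. They proved that these weights are asymptotically optimal among such averages.

This leaves open what it takes to recover the accuracy of a pooled analysis. Consider hospitals with different specialties. A patient of a kind seen at only one hospital is more informative about the target than a patient of a kind seen everywhere. A pooled analysis weights the two differently, but a hospital that knows only its own population cannot tell them apart. It can ask the other hospitals about the patient, which discloses the patient. They can instead send it their entire distributions, which is expensive. A clever interactive protocol might conceivably avoid both costs.

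We show that no protocol does, and we find the exact exchange rate. With bandwidth $B$, looking up one record in the other sources' tables leaks about
$$b=\log_2\frac{M}{n+B}$$
bits. A protocol that leaks $\Lambda$ bits is asymptotically no more accurate than one that looks up $\Lambda/b$ well-chosen records. This holds with the sharp constant, for any fixed number of sources, any number of rounds, and any dependence between the sources' ratios and the loss.

The main difficulty is the lower bound, because the parties' inputs are dependent. We hide each record among many public candidates, which makes a source's remaining private input independent of the other tables. We then charge $b$ bits for each record whose contribution to the variance of the score is removed. Finally, we show that the remaining variance is carried by an independent Gaussian term.

**Related Work.** Weighting by the mixture of the source densities goes back to Veach and Guibas [4], and Kallus *et al.* [5] derived the efficiency bound for pooled data. Guo *et al.* [6] and Khellaf *et al.* [7] improve on averages of local estimates by sharing propensity models. These works do not bound the communication or disclosure that such an improvement requires. Two-phase sampling and its efficient estimates are due to Neyman [8] and Robins *et al.* [9]. Our algorithm applies their ideas, together with the familiar device of querying a bucket in place of a point.

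Estimation under communication constraints is surveyed by Han and Amari [10]. Barnes *et al.* [11] bound the Fisher information when the parties hold independent samples. Hadar *et al.* [12] found the sharp global constant for interactive estimation of a correlation by two parties. Their local bounds match only at independence. Göös *et al.* [13] showed that two-party protocols for table lookups can be simulated by queries, up to a constant factor and for polynomially large tables.

The closest technique is the direct-sum theorem for conditional variances of Sawettamalya and Yu [14], refined by Wang [15]. We borrow two ideas from it. One is to condition on two inputs in opposite orders, as in [16]. The other is to append a conditional mean to the transcript, which we do with conditional laws. To our knowledge, the exact trade-off and the convolution theorem below are new.

**Contributions.**

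- We propose the federated two-phase estimate (FedTPE), which attains an explicit variance $V(\tau)$ for every $\tau>0$ without knowing the instance (Theorem 1).
- We prove that $V(\tau)$ is the efficiency bound for all interactive protocols (Theorem 2), and obtain the exact error of choosing between two hyperparameters (Corollary 1).
- We find the exact budget needed for pooled efficiency (Corollary 2) and show that FedDAE is minimax when $\tau=0$ (Corollary 3).
- For finitely many types and loss values, we find the exact error when the budget is too small for $\sqrt n$-consistency (Theorem 3).

Section 2 gives the setting, the results and the algorithm. Section 3 solves two examples, and Section 4 concludes. All proofs are in the appendix.

## 2. Method

Logarithms, divergences and informations are in bits. The variance of a vector is the sum of the variances of its coordinates. We write $\Phi$ for the standard normal distribution function and $C$ for constants that do not depend on $n$.

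### 2.1. FedCS setting with limited communication and disclosure

The feature space consists of $M$ *cells* $\{1,\dots,M\}$, and the target distribution $p_T$ is uniform. Fix $q$ fitted models, common to all sources, one for each candidate hyperparameter. Let $L$ be the vector of their losses, with values in a compact set $\mathcal L\subset\mathbb R^q$. The estimand is $f_T=\mathbb E_TL$.

There are $K$ sources with independent datasets. The $j$th holds i.i.d. records $D_j=\{(X_{ji},L_{ji})\}_{i=1}^{n_j}$ with $X_{ji}\sim p_j$. Put $D=(D_1,\dots,D_K)$ and $n=\sum_jn_j$.

**Assumption 1.** The $j$th source knows a table $\mathbf Z_j=(Z_j(x))_{x\le M}$ with entries in a fixed compact metric space $\mathcal Z_j$, and $p_j(x)\propto a_j(Z_j(x))$. Here $a_j:\mathcal Z_j\to\{0\}\cup[1/C_0,C_0]$ is a fixed public continuous function. The *type* $Z(x)=(Z_1(x),\dots,Z_K(x))$ of every cell lies in $\mathcal Z=\{z:\max_ja_j(z_j)>0\}$.

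**Assumption 2.** The conditional law of $L$ given $X$ is the same in all domains. It is otherwise unrestricted.

If $a_j$ vanishes on the whole table, we take $p_j$ uniform by convention. Assumption 1 lets each source know its own ratio $r_j=p_T/p_j$. This corresponds to the limit in [1], where the samples used to estimate the ratios tend to infinity. The table may also contain other local knowledge, such as a prediction of the loss. The sources need to cover the target only collectively.

Continuous features are included when the tables are constant on $M$ regions of equal target probability. The algorithm uses only the region, and in the lower bound the position within it is private randomness.

An *instance* consists of the tables $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_K)$ and the conditional law of $L$. Its *profile* is the law of $(Z(X),L)$ under the target.

**Definition 1.** In a $(B,\Lambda)$-*protocol*, the sources write at most $B$ bits on a public board. Each bit may depend on the writer's table, records and private randomness, on the board, and on unlimited public randomness $R$. The next writer, the stopping time and the output are determined by the *transcript* $\Pi$, which consists of the board and $R$. For all $\mathbf Z$ and $R$ we require
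$$\sum_{\varpi}\sup_D\ \mathbb P(\text{board}=\varpi\mid\mathbf Z,D,R)\le2^\Lambda .$$

The last condition bounds the maximal leakage [17] about the records. It always holds with $\Lambda=B$, so a pure communication constraint is a special case. Messages from the target, including any number of unlabeled target records, are free.

**Assumption 3.** As $n\to\infty$, we have $n_j/n\to\pi_j>0$, $\Lambda\le B$, and
$$b:=\log\frac{M}{n+B}\to\infty,\qquad \frac{\Lambda}{nb}\to\tau\in[0,1].$$

Thus most cells contain no labeled record, as is usual in high dimension. If $\Lambda=B$, then $b\sim\log(M/n)$. In that case $nb$ is, to first order, the cost of uploading the cells of all records.

We fix a law $P$ on $\mathcal Z\times\mathcal L$ with $\mathbb E_Pa_j(Z_j)>0$ for all $j$. Let $\mathcal I_n(\delta)$ be the set of instances whose profile is within Prokhorov distance $\delta$ of $P$. Inside $\mathbb E_P$ we write $\rho_j=a_j(Z_j)/\mathbb E_Pa_j(Z_j)$, $\bar\rho=\sum_j\pi_j\rho_j$ and $r_j=1/\rho_j$, with $r_j=0$ where $\rho_j=0$.

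### 2.2. Estimation of the target risk function

#### 2.2.1. FedTPE

For each of its records, source $j$ sees $W_j=(Z_j,L)$. We call the record *resolved* once the source has learned the whole type $Z$. A *rule* $t=(t_j)$ resolves it with probability $t_j(W_j)$, and
$$\operatorname{cost}(t)=\sum_j\pi_j\mathbb E_P[\rho_jt_j]$$
is the expected fraction of resolved records.

**Definition 2.** A *design* consists of a continuous, strictly positive rule $t$ and continuous $\mathbb R^q$-valued functions $w_j(z,y)$, $g_j(z_j,y)$ and $c(z)$. We require $w_j=0$ where $a_j=0$, and $c(z)+\sum_jw_j(z,y)=y$ on $\mathcal Z\times\mathcal L$.

Let $\xi_{ji}$ indicate that a record is resolved, and let $\hat c$ be the mean of $c(Z)$ over public target cells. FedTPE is
$$\hat f=\hat c+\sum_{j=1}^K\frac1{n_j}\sum_{i=1}^{n_j}r_j(X_{ji})\Big[g_j+\frac{\xi_{ji}}{t_j}(w_j-g_j)\Big],\tag{1}$$
with the functions evaluated at record $(j,i)$. It is unbiased on every instance, since its mean is $\mathbb E_T[c+\sum_jw_j]=f_T$. As the profile tends to $P$, $n$ times the variance of the double sum is asymptotically at most
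$$\mathcal V=\sum_j\pi_j^{-1}\mathbb E_P\big[r_j\{|w_j|^2+(t_j^{-1}-1)|w_j-g_j|^2\}\big].\tag{2}$$

**Definition 3** (Efficiency bound). Let $\mathcal S=\{s\in L^2(P;\mathbb R^q):\mathbb E_P[s\mid Z]=0\}$. For $s\in\mathcal S$, put $\bar s_j=\mathbb E_P[s\mid W_j]$ and $v_j=\operatorname{Var}_P(s\mid W_j)$. Define
$$J(s,t)=\sum_j\pi_j\mathbb E_P\big[\rho_j(|\bar s_j|^2+t_jv_j)\big],\qquad J_\tau(s)=\max_{\operatorname{cost}(t)\le\tau}J(s,t),$$
$$V(\tau)=\sup_{s\in\mathcal S}\big\{2\mathbb E_P\langle L,s\rangle-J_\tau(s)\big\}.\tag{3}$$

Here $J(s,t)$ is the Fisher information of the two-phase sample in direction $s$. At the right endpoint,
$$V(1)=\mathbb E_P[\operatorname{Var}_P(L\mid Z)/\bar\rho],$$
which is the bound for pooled data. Constant rules give $V(\tau)\le V(1)/\tau$. The value $V(0)$ may be infinite.

**Theorem 1.** *Let $\tau\in(0,1]$. For large $n$, Algorithm 1 below is a $(B,\Lambda)$-protocol, and it does not use $P$. Along every sequence of instances whose profiles tend to $P$:*

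1. $\limsup n\,\mathbb E|\hat f-f_T|^2\le V(\tau)$.
2. *If $q=1$, then $\limsup\mathbb P\big(\pm\sqrt n(\hat f-f_T)\ge h\big)\le\Phi\big(-h/\sqrt{V(\tau)}\big)$ for each sign and every $h>0$.*

#### 2.2.2. Optimality among all protocols

Our main result is the converse.

**Theorem 2.** *Let $\tau\in[0,1]$ and $\delta>0$. Let $\hat f$ be the output of any sequence of $(B,\Lambda)$-protocols.*

1. *We have $\liminf_n\sup_{\mathcal I_n(\delta)}n\,\mathbb E|\hat f-f_T|^2\ge V(\tau)$. This remains true if the leakage condition is weakened to $I(D;\Pi)\le\Lambda$ on every instance.*
2. *If $q=1$ and $h>0$, then*
$$\liminf_n\sup_{\mathcal I_n(\delta)}\mathbb P\big(\sqrt n|\hat f-f_T|>h\big)\ge2\Phi\big(-h/\sqrt{V(\tau)}\big).$$
3. *Suppose that $q=1$ and that $\sqrt n(\hat f-f_T)$ has the same limit law along all sequences of instances whose profiles tend to $P$. Then $V(\tau)<\infty$, and that law is the convolution of $\mathcal N(0,V(\tau))$ with a probability measure.*

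Let $R_n(\delta)$ be the minimax mean squared error over $\mathcal I_n(\delta)$. We write $\operatorname{Lim}$ for the common value of $\lim_{\delta\downarrow0}\liminf_n$ and $\lim_{\delta\downarrow0}\limsup_n$. Theorems 1 and 2 give
$$\boxed{\operatorname{Lim}\ nR_n(\delta)=V(\tau),\qquad0<\tau\le1.}$$
The same function governs hyperparameter selection.

**Corollary 1.** *Let $\tau\in(0,1]$ and $h>0$. Let $L$ be the difference of the losses of two candidates, with $\mathbb E_PL=0$. Let $e_n(\delta)$ be the minimax probability of selecting the worse candidate, over the instances in $\mathcal I_n(\delta)$ with $|f_T|\ge h/\sqrt n$. Then $\operatorname{Lim}\,e_n(\delta)=\Phi(-h/\sqrt{V(\tau)})$.*

We next find the budget at which federation loses nothing.

**Corollary 2.** *Put $s^*=(L-\mathbb E_P[L\mid Z])/\bar\rho$ and*
$$\tau^*=\sum_j\pi_j\mathbb E_P\big[\rho_j\mathbf 1\{\operatorname{Var}_P(s^*\mid W_j)>0\}\big].$$
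*Then $V(\tau)=V(1)$ if and only if $\tau\ge\tau^*$.*

If a source's own view never determines $s^*$, then $\tau^*=1$. Pooled efficiency then requires $(1-o(1))\,n\log(M/n)$ bits, as many as uploading the cell of every record.

At the other end, averages of local estimates cannot be improved.

**Corollary 3.** *Suppose that every $a_j$ is strictly positive and that $\tau=0$.*

1. *If $P$ has a density, bounded above and away from zero, with respect to the product of its $K+1$ marginals, then*
$$V(0)=\inf_{\omega_1(y)+\dots+\omega_K(y)=y}\ \sum_j\pi_j^{-1}\mathbb E_P\big[r_j\operatorname{Var}_P(\omega_j(L)\mid Z_j)\big].$$
*Protocols with $O(\log n)$ bits come arbitrarily close to this value.*
2. *Let $\mathcal L=[0,1]$, let $\mu$ be any law on $\mathcal Z$, and let $\delta>0$. Over the instances whose type distribution is within $\delta$ of $\mu$, every sequence of protocols satisfies*
$$\liminf_n\sup n\,\mathbb E|\hat f-f_T|^2\ge\tfrac14\Big(\sum_j\pi_j/\mathbb E_\mu r_j\Big)^{-1}.$$

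The asymptotic variance of FedDAE derived in [1] is $(\sum_jn_j/\mathrm{Div}_j)^{-1}$, where $\mathrm{Div}_j=\min_\eta\operatorname{Var}_{p_j}(r_jL+\eta r_j)$. Taking $\eta=-\tfrac12$ gives $\mathrm{Div}_j\le\tfrac14\mathbb E_Tr_j$. Hence this variance is minimax among all protocols with $\tau=0$.

When the sources cover the target only collectively, $V(0)$ can be infinite. The error is then governed by the budget rather than by $n$.

**Theorem 3.** *Suppose that $P$ has finite support and $\tau=0$. Suppose also that $n_*=\Lambda/b\to\infty$ and $\log(n/n_*)=o(b)$. Then*
$$\operatorname{Lim}\ n_*R_n(\delta)=V_*:=\lim_{\tau'\downarrow0}\tau'V(\tau').$$
*Moreover, $V_*>0$ if and only if $V(0)=\infty$.*

### 2.3. FedTP algorithm

Fix a sequence of designs that is dense in the uniform norm, and put $N=\lfloor\min(b,\ln n)^{1/10}\rfloor$. The *active* designs are those among the first $N$ for which $|w_j|,|g_j|,|c|,1/t_j\le N$.

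Round each $\mathcal Z_j$ to a subset of at most $2^N$ points, preserving $\mathbf 1\{a_j>0\}$, with mesh tending to zero. The functions $w_j$ and $c$ are always evaluated at the rounded type, so (1) stays unbiased.

Group the cells into buckets of size $\lceil B/(n\sqrt b)\rceil$. To resolve a set of records, a source names the set of buckets that contain them. The other sources then publish their rounded entries on those buckets.

**Algorithm 1 (FedTP).**

1. Each source resolves its first $\lceil\sqrt n\rceil$ records. For each active design, it publishes their means of $t_j$ and of $r_j^2\{|w_j|^2+(t_j^{-1}-1)|w_j-g_j|^2\}$, to precision $1/n$.
2. With $n_j/n$ in place of $\pi_j$, these means estimate the cost and $\mathcal V$. Among the active designs with estimated cost at most $(1-3/N)\Lambda/(nb)$, choose one with the smallest estimated $\mathcal V$.
3. Each source selects each remaining record independently with probability $t_j$ and announces the number selected. If the total is at most $(1-2/N)\Lambda/b$, the selected records are resolved.
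4. The sources publish their rounded entries at $\lceil n\sqrt b\rceil$ public uniform cells. This gives $\hat c$.
5. Each source publishes its term of (1), computed on its remaining records, to precision $1/n$. The target returns the sum $\hat f$.

If no design qualifies in Step 2, or the total in Step 3 is too large, the algorithm stops and returns a fixed point of $\mathcal L$.

## 3. Analytical Studies

We evaluate the bound exactly in two cases. In both, the sources have equal sizes and $L$ is a fair bit independent of $Z$. Then $s=g(Z)(2L-1)$, $2\mathbb E_P[Ls]=\mathbb E_Pg$ and $v_j=\operatorname{Var}(g\mid Z_j)$. By concavity, we may take $g$ symmetric in the sources.

**Case 1: specialist hospitals.** Let $a_j=Z_j\in\{0,1\}$. Half of the cells are covered by all sources, and a fraction $1/(2K)$ is covered by each source alone. Let $x$ be the mean of $g$ under a source. Let $y$ be the value of $g$ on exclusive cells minus its value on common cells. Then
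$$\mathbb E_Pg=x+\frac{K-1}{2(K+1)}y,\qquad J_\tau=x^2+\frac{\tau K}{(K+1)^2}y^2,\qquad 4V(\tau)=1+\frac{(K-1)^2}{4K\tau}.$$
In the regime of Theorem 3, the minimax error is asymptotically $(K-1)^2b/(16K\Lambda)$.

**Case 2: two sources with full coverage.** Let $\rho_j=1+\chi Z_j$, where $Z_1,Z_2$ are independent fair signs and $0<\chi<1$. Write $g=g_0+g_1(Z_1+Z_2)+g_2Z_1Z_2$. Let $\tau_\pm\le(1\pm\chi)/2$ be the fractions of all records that are resolved and have $Z_j=\pm1$. Then
$$J=g_0^2+2\chi g_0g_1+g_1^2+\tau_+(g_1+g_2)^2+\tau_-(g_1-g_2)^2.$$
Minimizing over $g_2$ turns the last two terms into $4g_1^2\tau_+\tau_-/(\tau_++\tau_-)$. Optimizing the remaining variables gives
$$4V(\tau)=\frac{1+k}{1+k-\chi^2},\qquad k=\begin{cases}\tau,&\tau\le1-\chi,\\(1-\chi)\{2-(1-\chi)/\tau\},&\tau>1-\chi.\end{cases}$$

**Table 1.** Values of $4V(\tau)$, computed from the formulas.

| $\tau$ | 0 | 0.1 | 0.25 | 0.5 | 1 (pooled) |
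|---|---|---|---|---|---|
| Case 1, $K=10$ | $\infty$ | 21.250 | 9.100 | 5.050 | 3.025 |
| Case 2, $\chi=0.8$ | 2.778 (FedDAE) | 2.391 | 2.067 | 1.941 | 1.889 |

In Case 2, resolving a quarter of the records closes four fifths of the gap. In both cases, closing all of it requires $\tau=1$.

## 4. Conclusion

When the ratios are too detailed to transmit, the accuracy of federated covariate shift adaptation is determined by the number of records that the budget allows the sources to look up. Two-phase sampling uses this budget optimally, and further interaction gains nothing to first order.

The results are asymptotic, keep $K$ and $q$ fixed, and assume that each source knows its own ratio. We have not determined the trade-off when $n+B$ is comparable to $M$ or larger. Leakage is measured against an observer who sees every message and has unlimited computing power. Encryption can hide messages from a weaker observer, but the bound with $\Lambda=B$ still applies to it.

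## Appendix

### A1. Lemma 1

*For $\tau\in(0,1]$, the infimum of $\mathcal V$ over designs of cost less than $\tau$ is at most $V(\tau)$.*

**Proof.** Put $V[t]=\sup_s\{2\mathbb E_P\langle L,s\rangle-J(s,t)\}$. The orthogonal complement of $\mathcal S$ consists of the functions of $Z$. Differentiating, we see that $s\in\mathcal S$ attains $V[t]$ if and only if
$$L-\sum_j\pi_j\rho_j\{\bar s_j+t_j(s-\bar s_j)\}\ \text{ is a function of }Z.\tag{A.1}$$
In that case $V[t]=J(s,t)$.

The rules of cost at most $\tau$ form a convex weak*-compact set. The function $J$ is affine and continuous in $t$, and convex and continuous in $s$. By the minimax theorem [18], $V(\tau)=V[t^*]$ for some such rule $t^*$.

For small $\eta>0$, put $t=(1-2\eta)t^*+\eta\tau$. Its cost is at most $(1-\eta)\tau$. Also $J(s,t)\ge(1-2\eta)J(s,t^*)$, so $V[t]\le V(\tau)/(1-2\eta)$. Since $J(s,t)\ge\eta\tau\,\mathbb E_P[\bar\rho|s|^2]$ and $\bar\rho$ is bounded away from zero, some $s$ attains $V[t]$. Set
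$$g_j=\pi_j\rho_j\bar s_j,\qquad w_j=g_j+\pi_j\rho_jt_j(s-\bar s_j),$$
and let $c$ be the function in (A.1). Substitution in (2) gives $\mathcal V=J(s,t)=V[t]$.

It remains to make these functions continuous. Approximate $w_j,g_j,c,t_j$ in $L^2(P)$ by continuous functions, keeping $\eta\tau\le t_j\le1$. Multiply $w_j$ by $\mathbf 1\{a_j>0\}$, which is continuous. Then add the defect $y-c-\sum_jw_j$ to $w_j$ for the first $j$ with $a_j(z_j)>0$. This gives designs whose cost and $\mathcal V$ converge to the values above. Let $\eta\to0$. ∎

### A2. Proof of Theorem 1

*Budgets.* For large $n$ we have $B\ge\Lambda\ge\tau nb/2$. Hence there are $M'\le3n\sqrt b\,2^b$ buckets, each of size at most $2B/(n\sqrt b)$. A set of at most $k\le n$ buckets can be named with
$$k\log(eM'/k)+O(\log n)\le kb+O(n\log b)$$
bits. All messages other than published table entries therefore take at most
$$(1-2/N)\Lambda+O(\sqrt n\,b+n\log b+N\log n)\le(1-1/N)\Lambda$$
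bits. Given $\mathbf Z$ and $R$, these messages determine the board, so the leakage condition holds. The table entries take $O(BN/\sqrt b)\le B/N$ bits. The total is at most $B$.

*Accuracy.* The quantities averaged in Step 1 are $O(N^3)$. By Hoeffding's inequality, with probability $1-o(n^{-2})$, all estimates in Step 2 are within $n^{-1/5}$ of their values for the actual instance. For each fixed design, those values converge to the values at $P$, by weak convergence and uniform continuity.

On this event, Lemma 1 and density show that a design is chosen and that its actual $\mathcal V$ is at most $V(\tau)+o(1)$. Step 3 then fails with probability at most $e^{-n/(CN^2)}$. The output is always $O(N^2)$, so the exceptional events are negligible.

Given Step 1, the estimate (1) is unbiased. The variance of $\hat c$ is at most $N^2/(n\sqrt b)=o(1/n)$, and the rounding error is $O(1/n)$. This proves part 1. The centered double sum, multiplied by $\sqrt n$, has independent terms of size $O(N^2/\sqrt n)$ and variance at most $V(\tau)+o(1)$. Lindeberg's theorem gives part 2. ∎

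### A3. Lemma 2

*Let $U=(U_1,\dots,U_k)\in\{1,\dots,m\}^k$ be independent of an array $A=(A_{il})_{i\le k,\,l\le m}$ of vectors in $\mathbb R^q$ with $|A_{il}|\le C_1$. Let $\beta^0$ be a law on such arrays under which the entries are independent, with variances $v_{il}$. Let $K_U$ be the divergence of the law of $U$ from the uniform law, and $K_A$ that of the law of $A$ from $\beta^0$. If $\kappa\ge0$ and $m\gamma>e$, then*
$$\mathbb E\operatorname{Var}\Big(\sum_iA_{iU_i}\Bigm|A\Big)\ge\mathbb E\sum_i\min(v_{iU_i},\kappa)-\frac{\kappa K_U}{\log(m\gamma/e)}-13qC_1^2\sqrt{\gamma k(k+K_A)}.$$

**Proof.** By rescaling, take $C_1=1$. Write $\Sigma=\sum_iA_{iU_i}$, and let $A_i$ be the $i$th row. Consider the orthogonal projections
$$\Delta_i=\mathbb E[\,\cdot\mid U_{\le i},A]-\mathbb E[\,\cdot\mid U_{<i},A],\qquad\nabla_i=\mathbb E[\,\cdot\mid U,A_{\ge i}]-\mathbb E[\,\cdot\mid U,A_{>i}].$$
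They commute because $U$ and $A$ are independent. The first kills the terms of $\Sigma$ with index below $i$, and the second kills those with index above $i$. Hence
$$\mathbb E\operatorname{Var}(\Sigma\mid A)=\sum_i\mathbb E|\Delta_i\Sigma|^2\ge\sum_i\mathbb E|\nabla_i\Delta_iA_{iU_i}|^2.\tag{A.2}$$

Condition on $(U_{<i},A_{>i})$. Let $\alpha$ be the conditional law of $U_i$, let $\beta$ be that of $A_i$, and let $\beta_i^0$ be the reference law of this row. Call $l$ *light* if $\alpha_l\le\gamma$.

Fix one of the $q$ coordinates, and let $y\in[-2,2]^m$ be that coordinate of the difference of two independent draws from $\beta$. Its contribution to the $i$th term of (A.2) is the mean of $\frac12\operatorname{Var}_{l\sim\alpha}(y_l)$. Keeping only the light $l$ and using $|\sum_l\alpha_ly_l|\le2$, we obtain
$$\tfrac12\operatorname{Var}_{l\sim\alpha}(y_l)\ge\Psi(y):=\tfrac12\sum_{\rm light}\alpha_ly_l^2-2\Big|\sum_{\rm light}\alpha_ly_l\Big|.$$
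If the draws come from $\beta_i^0$, the mean of the subtracted term is at most $2\sqrt{2\gamma}\le3\sqrt\gamma$. The means of the first term, summed over the coordinates, equal $\sum_{\rm light}\alpha_lv_{il}$.

We use the following transportation inequality [19, Ch. 8]. If a function of independent variables has bounded differences $c_l$, then changing the joint law to one at divergence $K'$ changes its mean by at most $(\frac12K'\sum_lc_l^2)^{1/2}$. For $\Psi$, we have $c_l=10\alpha_l$ on light $l$ and $c_l=0$ otherwise. So $\sum_lc_l^2\le100\gamma$, and $K'\le2\operatorname{KL}(\beta\|\beta_i^0)$. The conditional $i$th term of (A.2) is therefore at least
$$\sum_{\rm light}\alpha_lv_{il}-q\Big(3\sqrt\gamma+10\sqrt{\gamma\operatorname{KL}(\beta\|\beta^0_i)}\Big).$$

Next,
$$\operatorname{KL}(\alpha\|\text{uniform})=\sum_l\{\alpha_l\log(m\alpha_l)-(\alpha_l-1/m)\log e\}.$$
Every summand is nonnegative and at least $\alpha_l\log(m\alpha_l/e)$. This bounds the mass of the indices that are not light, and gives
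$$\sum_{\rm light}\alpha_lv_{il}\ge\sum_l\alpha_l\min(v_{il},\kappa)-\kappa\,\frac{\operatorname{KL}(\alpha\|\text{uniform})}{\log(m\gamma/e)}.$$
Take expectations and sum over $i$. By the chain rule, the expected divergences add up to $K_U$ and $K_A$. The Cauchy–Schwarz inequality completes the proof. ∎

### A4. The random instance and the candidate records

Fix a bounded $s\in\mathcal S$. Such functions are dense in $\mathcal S$ and $J_\tau$ is continuous, so they suffice in (3). The best rule for $s$ resolves the records with the largest $v_j$. If $\kappa\ge0$ is its threshold, then
$$J_\tau(s)=\sum_j\pi_j\mathbb E_P\big[\rho_j\{|\bar s_j|^2+(v_j-\kappa)_+\}\big]+\kappa\tau.\tag{A.3}$$

Write $P(dz,dy)=\mu(dz)Q(dy\mid z)$, with versions such that $\int s\,dQ(\cdot\mid z)=0$ for every $z$. Let $n_*\le n$ tend to infinity. For $u$ in a bounded subset of $\mathbb R^q$, put
$$Q_u=(1+\langle u,s\rangle/\sqrt{n_*})\,Q,\qquad s^u=\frac{s}{1+\langle u,s\rangle/\sqrt{n_*}}.$$
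Let $\bar s_j^u$ and $v_j^u$ be the mean and variance of $s^u$ given $W_j$ under $\mu\otimes Q_u$. They converge uniformly to $\bar s_j$ and $v_j$.

Under $\mathbb P_u$, the types $Z(1),\dots,Z(M)$ are i.i.d. with law $\mu$, and the loss in cell $x$ has law $Q_u(\cdot\mid Z(x))$. By the law of large numbers, the profile tends to $P$ in probability. Likewise, the average of a bounded function $\varphi(Z,L)$ over the records of source $j$ tends to $\mathbb E_P[\rho_j\varphi]$. Since $n_*/M\to0$, Chebyshev's inequality gives
$$\sqrt{n_*}\,(f_T-\mathbb E_PL)=\Gamma u+o_P(1),\qquad\Gamma=\mathbb E_P[Ls^\top].\tag{A.4}$$
These statements are uniform in bounded $u$.

Choose $\varepsilon\to0$ with $\log(1/\varepsilon)=o(b)$, and put
$$m=\lfloor\varepsilon M/n\rfloor,\qquad\gamma=\varepsilon^2n/(n+B).$$
Then $\log(m\gamma/e)\sim b$ and $\gamma(1+B/n)=\varepsilon^2$.

We generate $D_j$ in two steps. Given the tables, draw an $n_j\times m$ array $F_j$ of i.i.d. *candidate* records from the law of source $j$. Then draw independent uniform indices $U_j=(U_{ji})_i$, and let the $i$th record be candidate $U_{ji}$ of row $i$. This leaves the law of $(\mathbf Z,D,\Pi)$ unchanged.

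Let $A_j$ be the array of the values of $s^u$ at the candidates. Let $\mathcal H_j$ be generated by $\mathbf Z_j$, $F_j$ and the types of the cells that occur more than once in $F_j$. With $F=(F_1,\dots,F_K)$, put
$$\mathcal G_j=\sigma(\mathcal H_j,\Pi)\subset\mathcal E=\sigma(\mathbf Z,F,\Pi).$$
We record three properties.

**(P1)** *Given $\mathcal E$, the $U_j$ are independent, with $\mathcal G_j$-measurable laws $\alpha_j$. In particular, $U_j$ and $A_j$ are independent given $\mathcal G_j$.*

Grouping the written bits by writer factorizes the probability of the board as $\prod_j\phi_j(\Pi,\mathbf Z_j,D_j)$. Thus $\alpha_j$ is proportional to the $j$th factor.

**(P2)** *Given $\mathcal H_j$, the entries of $A_j$ are independent. An entry has variance $v_j^u(W_j)$ if its cell occurs once in $F_j$, and zero otherwise. A given record lies in a repeated cell with probability at most $C\varepsilon$. Moreover, $I(A_j;\Pi\mid\mathcal H_j)\le B$.*

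The candidates' cells depend on the tables only through $\mathbf Z_j$, and each loss depends only on the type of its own cell. So the types remain independent across cells. The repetition probability is at most $nm\,\mathbb E\sum_xp_j(x)^2\le Cnm/M$, because the number of cells covered by source $j$ is binomial with mean of order $M$. The last claim holds because, given $R$, there are at most $2^B$ boards.

**(P3)** *The variable $\imath=\sum_j\log\{m^{n_j}\alpha_j(U_j)\}$ satisfies $\mathbb E2^\imath\le2^\Lambda$. Under either leakage condition, $\mathbb E\imath\le\Lambda$.*

By Bayes' formula, $2^\imath=\mathbb P(\text{board}\mid\mathbf Z,D,R)/\mathbb P(\text{board}\mid\mathbf Z,F,R)$. Bounding the numerator by its supremum over $D$ gives the first claim, and Jensen's inequality then gives $\mathbb E\imath\le\Lambda$. Under the weaker condition, $\mathbb E\imath=I(U_1,\dots,U_K;\Pi\mid\mathbf Z,F)\le I(D;\Pi\mid\mathbf Z)\le\Lambda$.

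### A5. Proof of Theorem 2, part 1

Let $\Sigma_j$ be the sum of $s^u$ over the records of source $j$, and let $\Sigma=\sum_j\Sigma_j$. The score of the transcript is $\mathbb E_u[\Sigma\mid\Pi]/\sqrt{n_*}$. Hence the trace $\mathcal J(u)$ of its Fisher information satisfies
$$n_*\mathcal J(u)=\mathbb E_u|\Sigma|^2-\mathbb E_u\operatorname{Var}(\Sigma\mid\Pi).$$
The terms of $\Sigma$ are independent and centered given the tables. So $\mathbb E_u|\Sigma|^2=\mathbb E_u\sum_{j,i}(|\bar s^u_j|^2+v^u_j)(W_{ji})$, where $W_{ji}$ is the source's view of record $(j,i)$. By (P1),
$$\mathbb E_u\operatorname{Var}(\Sigma\mid\Pi)\ge\mathbb E_u\operatorname{Var}(\Sigma\mid\mathcal E)=\sum_j\mathbb E_u\operatorname{Var}(\Sigma_j\mid\mathcal G_j,A_j).$$
Apply Lemma 2 conditionally on $\mathcal G_j$, with $\beta^0$ the law of $A_j$ given $\mathcal H_j$. By (P2) and (P3), $\mathbb EK_{A_j}\le B$ and $\sum_j\mathbb EK_{U_j}\le\Lambda$. For every fixed $\kappa\ge0$, we obtain
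$$n_*\mathcal J(u)\le\mathbb E_u\sum_{j,i}\big\{|\bar s^u_j|^2+(v^u_j-\kappa)_+\big\}(W_{ji})+(1+o(1))\frac{\kappa\Lambda}b+Cn\varepsilon.\tag{A.5}$$
Take $n_*=n$, $\varepsilon=1/b$ and $\kappa$ as in (A.3). Then $\mathcal J(u)\le J_\tau(s)+o(1)$, uniformly in bounded $u$.

Give $u$ a smooth, compactly supported prior whose Fisher information has trace $\eta$. This trace can be made arbitrarily small. Let $T$ be the projection of $\sqrt{n_*}(\hat f-\mathbb E_PL)$ onto a ball that contains all the values $\Gamma u$. Integration by parts shows that the inner product of $T-\Gamma u$ with the joint score of $(u,\Pi)$ has mean $\operatorname{tr}\Gamma$. The Cauchy–Schwarz inequality gives the van Trees bound [20]
$$\mathbb E|T-\Gamma u|^2\ge\frac{(\mathbb E_P\langle L,s\rangle)^2}{\mathbb E\mathcal J(u)+\eta}.$$
The variable $T-\Gamma u$ is bounded, and the instance lies in $\mathcal I_n(\delta)$ with probability tending to one. By (A.4),
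$$\liminf_n\sup_{\mathcal I_n(\delta)}n_*\mathbb E|\hat f-f_T|^2\ge\frac{(\mathbb E_P\langle L,s\rangle)^2}{\limsup_n\mathbb E\mathcal J(u)+\eta}.\tag{A.6}$$
Let $\eta\to0$ and take the supremum over $s$. Since $J_\tau$ is homogeneous of degree two, the result is $V(\tau)$. ∎

### A6. Lemma 3

For laws on $\mathbb R$, let $\operatorname{dist}(\nu,\nu')=\sup_\varphi|\int\varphi\,d\nu-\int\varphi\,d\nu'|$, where $\varphi$ and its first three derivatives are bounded by one. This metrizes weak convergence. Put
$$G(\nu,\theta)=\inf_\lambda\operatorname{dist}\big(\nu,\lambda*\mathcal N(0,\theta)\big),$$
where $\lambda$ ranges over probability measures.

*Let $q=1$, $n_*=n$, $u=0$ and $S=\Sigma/\sqrt n$. For every sequence of $(B,\Lambda)$-protocols,*
$$\mathbb E\,G\big(\operatorname{law}(S\mid\Pi),\,J_1(s)-J_\tau(s)\big)\to0.$$

**Proof.** The metric is jointly convex, and convolution does not increase it. So $G$ is convex and 1-Lipschitz in $\nu$. These facts and Taylor's formula give
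$$G(\nu*\nu',\theta+\theta')\le G(\nu,\theta)+G(\nu',\theta'),\qquad G(\nu,\theta')\le G(\nu,\theta)+(\theta'-\theta)_+,\tag{A.7}$$
$$G(\nu,\theta)\le C\int|x|^3d\nu+(\theta-\operatorname{Var}\nu)_+.\tag{A.8}$$
For (A.8), compare $\nu$ with the normal law of the same mean and variance.

Take $\varepsilon=1/b$ and $\kappa$ as in (A.3). Put $\zeta_j=\pi_j\mathbb E_P[\rho_j\min(v_j,\kappa)]$, so that $J_1(s)-J_\tau(s)=\sum_j\zeta_j-\kappa\tau$.

Fix a source and drop $j$ from $U,A,\mathcal G,\mathcal H$ and $\zeta$. Split its rows into a fixed number $H$ of consecutive blocks, with sizes $n^{(k)}$ differing by at most one. Write $U^k$, $A^k$ and $S^k$ for the parts of $U$, $A$ and $\Sigma_j/\sqrt n$ in block $k$. Given the tables, the summands are independent, centered and bounded, so $\mathbb E|S^k|^3\le CH^{-3/2}$. Define
$$\imath_k=\log\big\{m^{n^{(k)}}\mathbb P(U^k\mid\mathcal G,U^{<k})\big\},\qquad d_k=\min\big(n,\lceil(\imath_k)_+/b\rceil\big),\qquad\theta_k=\Big(\frac\zeta H-\frac{\kappa d_k}n\Big)_+,$$
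and let $\mathbf d=(d_1,\dots,d_H)$. Since $\zeta\le\kappa$, the inequality $\theta_k>0$ implies $d_k<n$, and hence $\imath_k\le bd_k$.

A *level-$k$ field* is a $\sigma$-field $\mathcal F=\sigma(\mathcal G,\mathbf d,A^{>k},Y)$ given which $U$ and $A$ are independent, where the number of values of $Y$ is bounded in $n$. Further conditioning on a function of $(\mathcal F,U)$, or on a function of $(\mathcal F,A)$, preserves this independence.

**Step 1: the variance of one block.** For level-$k$ fields $\mathcal F$, put $\sigma_k^2=\operatorname{Var}(S^k\mid\mathcal F,U^{<k},A)$. We claim that
$$\mathbb E(\theta_k-\sigma_k^2)_+\to0.\tag{A.9}$$

Let $\Omega=\{\sigma_k^2<\theta_k\}$ and $Y'=(\mathbf d,Y,\mathbf 1_\Omega)$. Put $\mathcal G_0=\sigma(\mathcal G,U^{<k},A^{>k})$ and $\mathcal G'=\sigma(\mathcal G_0,Y')$. The event $\Omega$ is determined by $(\mathcal F,U^{<k},A)$. Hence $U^k$ and $A^k$ are independent given $\mathcal G'$, and $\operatorname{Var}(S^k\mid\mathcal G',A^k)=\sigma_k^2$.

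Apply Lemma 2 to block $k$ conditionally on $\mathcal G'$, with $\beta^0$ the law of $A^k$ given $\mathcal H$. The entropy of $Y'$ is $O(\log n)$, and
$$\mathbb P(U^k\mid\mathcal G')\le\frac{\mathbb P(U^k\mid\mathcal G,U^{<k})}{\mathbb P(Y'\mid\mathcal G_0)}.$$
It follows that $\mathbb E[\mathbf 1_\Omega K_U]\le b\,\mathbb E[\mathbf 1_\Omega d_k]+O(\log n)$. By (P1), (P2) and the chain rule,
$$\mathbb EK_A\le I(A^k;\Pi\mid\mathcal H,A^{>k})+O(\log n)\le B+O(\log n).$$
By (P2) and the law of large numbers, the sum of $\min(v_{iU_i},\kappa)$ over the block, divided by $n$, tends to $\zeta/H$ in $L^1$.

Multiply the inequality of Lemma 2 by $\mathbf 1_\Omega/n$ and take expectations. This gives $\mathbb E[\mathbf 1_\Omega\sigma_k^2]\ge\mathbb E[\mathbf 1_\Omega\theta_k]-o(1)$, which is (A.9).

**Step 2: induction over blocks.** Write $S^{\le k}=\sum_{l\le k}S^l$ and $\theta_{\le k}=\sum_{l\le k}\theta_l$. We claim that, for every sequence of level-$k$ fields,
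$$\limsup_n\mathbb E\,G\big(\operatorname{law}(S^{\le k}\mid\mathcal F),\theta_{\le k}\big)\le CkH^{-3/2},\tag{A.10}$$
where $C$ does not depend on $k$ or $H$.

We first show that (A.10) at level $k$ implies the same bound for $\nu=\operatorname{law}(S^{\le k}\mid\mathcal F,U)$, and also for $\nu=\operatorname{law}(S^{\le k}\mid\mathcal F,A)$. In both cases $\mathbb E\int x^2d\nu\le C$, and the laws with second moment at most a given constant form a compact set. So for each $\eta>0$ there is a function $\tilde\nu$ of $\nu$, with values in a fixed finite set of laws, such that $\mathbb E\operatorname{dist}(\nu,\tilde\nu)\le\eta$.

The field $\mathcal F'=\sigma(\mathcal F,\tilde\nu)$ has level $k$, and $\operatorname{law}(S^{\le k}\mid\mathcal F')=\mathbb E[\nu\mid\mathcal F']$. By convexity, this law is at expected distance at most $\eta$ from $\tilde\nu$, and hence at most $2\eta$ from $\nu$. Apply (A.10) to $\mathcal F'$ and let $\eta\to0$.

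We now prove (A.10), which is trivial for $k=0$. If $\mathcal F$ has level $k\ge1$, then $\mathcal F^-=\sigma(\mathcal F,A^k)$ has level $k-1$. Given $(\mathcal F^-,U^{<k})$, the sum $S^{\le k-1}$ is a function of $A$ and $S^k$ is a function of $U$. They are therefore independent, and
$$\operatorname{law}(S^{\le k}\mid\mathcal F^-,U^{<k})=\operatorname{law}(S^{\le k-1}\mid\mathcal F^-,U)*\operatorname{law}(S^k\mid\mathcal F,U^{<k},A).$$
The induction hypothesis, extended as above, controls the first factor. By (A.8) and (A.9), the second factor has expected $G(\cdot,\theta_k)$ at most $CH^{-3/2}+o(1)$. Combine the two bounds by (A.7). Since $\theta_{\le k}$ is $\mathcal F$-measurable, convexity gives (A.10).

**Step 3: all sources.** For each source, apply Step 2 with $k=H$ and $\mathcal F=\sigma(\mathcal G_j,\mathbf d_j)$, in the form that also conditions on $A_j$. By (P1), the law of $S$ given $(\mathcal E,\mathbf d_1,\dots,\mathbf d_K)$ is the convolution of these $K$ laws. Its expected $G(\cdot,\sum_{j,k}\theta_{jk})$ is thus at most $CH^{-1/2}+o(1)$.

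We have $\sum_{j,k}\imath_{jk}=\imath\le\Lambda+O_P(1)$ by (P3). Also $\imath_{jk}\ge-O_P(1)$, because $\mathbb E2^{-\imath_{jk}}\le1$. Hence $\sum_{j,k}d_{jk}/n\le\tau+o_P(1)$, and
$$\sum_{j,k}\theta_{jk}\ge\sum_j\zeta_j-\kappa\tau-o_P(1)=J_1(s)-J_\tau(s)-o_P(1).$$
Use (A.7) to replace the random variance by this constant. Then use convexity to condition on $\Pi$ alone, and let $H\to\infty$. ∎

### A7. Proof of Theorem 2, parts 2 and 3, and of Corollary 1

We may assume $V(\tau)>0$. Normalize $s$ by $\mathbb E_P[Ls]=1$, and fix $J>0$ with $J_\tau(s)\le J\le J_1(s)$. By (3), $s$ and $J$ can be chosen so that $1/J$ approaches $V(\tau)$.

Under $\mathbb P_0$, the central limit theorem and a Taylor expansion give
$$S\Rightarrow\mathcal N(0,J_1),\qquad\ln\frac{d\mathbb P_u}{d\mathbb P_0}=uS-\frac{u^2J_1}2+o_P(1),$$
where $J_1=J_1(s)$ and the likelihood ratio is that of $(\mathbf Z,D,\Pi)$.

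Let $T_n$ be a function of $\Pi$ with values in $[-\infty,\infty]$. By Lemma 3 and (A.7), we can choose laws $\lambda_\Pi$, measurably from a countable dense set, with
$$\mathbb E_0\operatorname{dist}\big(\operatorname{law}(S\mid\Pi),\lambda_\Pi*\mathcal N(0,J_1-J)\big)\to0.$$
Draw $S_n'$ from $\lambda_\Pi$, and let $\Xi\sim\mathcal N(0,J_1-J)$ be independent of everything else. Then $(T_n,S)$ and $(T_n,S_n'+\Xi)$ have the same subsequential limits. Characteristic functions show that $S_n'\Rightarrow\mathcal N(0,J)$. So every subsequence has a further subsequence along which $(T_n,S_n')\Rightarrow(T,S')$.

By Le Cam's third lemma [21, Theorem 6.6], the limit law of $T_n$ under $\mathbb P_u$ gives a set $E$ the probability
$$\mathbb E\big[\mathbf 1_E(T)e^{u(S'+\Xi)-u^2J_1/2}\big]=\mathbb E\big[\mathbf 1_E(T)e^{uS'-u^2J/2}\big].$$
Thus, for all $u$ simultaneously, **the limit is the law of one randomized statistic of a single observation from $\mathcal N(u,1/J)$.**

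For part 2, take $T_n=\sqrt n(\hat f-\mathbb E_PL)$, along a subsequence that attains the lower limit. By (A.4) and the portmanteau theorem, that limit is at least $\sup_u\mathbb P_u(|T-u|>h)$. In the normal location model, the observation itself is minimax for this loss [21, Proposition 8.6]. So the supremum is at least $2\Phi(-h\sqrt J)$. Let $1/J\to V(\tau)$.

For part 3, the hypothesis and (A.4) show that $T-u$ has the stated limit law for every $u$. A randomized statistic with this equivariance has $\mathcal N(0,1/J)$ as a convolution factor of its error [21, Proposition 8.4]. By characteristic functions, the variances of the normal factors of a given law form a closed bounded set. Let $1/J\to V(\tau)$.

For Corollary 1, selecting by the sign of $\hat f$ gives the upper bound, by Theorem 1. For the lower bound, let $T_n$ be the selected sign and take $u=\pm h'$ with $h'>h$. By (A.4), with probability tending to one, $f_T$ has the sign of $u$ and $|f_T|\ge h/\sqrt n$. By the Neyman–Pearson lemma, one of the two limiting error probabilities is at least $\Phi(-h'\sqrt J)$. Let $h'\downarrow h$ and $1/J\to V(\tau)$. ∎

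### A8. Proofs of Corollaries 2 and 3

**Corollary 2.** The function $s^*$ attains $V(1)$. Hence $V(\tau)\ge V(1)+J_1(s^*)-J_\tau(s^*)$, and this exceeds $V(1)$ when $\tau<\tau^*$. Conversely, the rule $t_j=\mathbf 1\{\operatorname{Var}_P(s^*\mid W_j)>0\}$ has cost $\tau^*$. For this rule $s^*$ satisfies (A.1), so $V(\tau^*)\le V[t]=J(s^*,t)=V(1)$. ∎

**Corollary 3.** Suppose that $\sum_j\omega_j(y)=y$, and put $e_j=\omega_j(L)-\mathbb E_P[\omega_j(L)\mid Z_j]$. Then
$$\mathbb E_P\langle L,s\rangle=\sum_j\mathbb E_P\langle e_j,\bar s_j\rangle\quad\text{for all }s\in\mathcal S.\tag{A.11}$$
By the Cauchy–Schwarz inequality, $V(0)$ is at most the stated infimum. In particular it is finite.

Conversely, $(\mathbb E_P\langle L,s\rangle)^2\le V(0)J_0(s)$ for all $s$. The Riesz representation theorem gives functions $e_j(W_j)$ that satisfy (A.11) and $\sum_j\pi_j^{-1}\mathbb E_P[r_j|e_j|^2]\le V(0)$. Thus $L-\sum_je_j$ is a function of $Z$, almost surely under $P$ and hence under the product of the marginals.

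Take the Hoeffding decomposition of this identity under the product law. The component indexed by $\{Z_j,L\}$ shows that $e_j=\omega_j(L)-c_j(Z_j)$. The component indexed by $\{L\}$ shows that $\sum_j\omega_j(L)=L$, after adjusting constants. This proves the formula.

To approach it, approximate $\omega_j$ and $c_j$ by continuous functions, keeping $\sum_j\omega_j(y)=y$. Source $j$ sends
$$\frac1{n_j}\sum_ir_j(X_{ji})\{\omega_j(L_{ji})-c_j(Z_j(X_{ji}))\}+\mathbb E_Tc_j(Z_j)$$
to precision $1/n$. Before rounding, the sum of these messages is unbiased. Its variance, multiplied by $n$, is asymptotically at most $\sum_j\pi_j^{-1}\mathbb E_P[r_j|\omega_j(L)-c_j(Z_j)|^2]$.

For part 2, approximate $\mu$ weakly by laws $\mu'$ with full support on a finite product set, and let $L$ be an independent fair bit. Then $\omega_j(L)=\lambda_jL+\text{const}$ with $\sum_j\lambda_j=1$. Part 1 gives $V(0)=\frac14(\sum_j\pi_j/\mathbb E_{\mu'}r_j)^{-1}$. Apply Theorem 2 in a small neighborhood of this profile, and let $\mu'\to\mu$. ∎

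### A9. Proof of Theorem 3

By homogeneity, $\tau'V(\tau')=\sup_s\{2\mathbb E_P\langle L,s\rangle-J_{\tau'}(s)/\tau'\}$. As $\tau'\downarrow0$, the ratio $J_{\tau'}(s)/\tau'$ increases to a limit $J_*(s)$. This limit is infinite if $J_0(s)>0$. Otherwise it is the largest value taken by any $v_j$ on $\{\rho_j>0\}$.

The space $\mathcal S$ is finite-dimensional, and $J_{\tau'}/\tau'\ge J_1$ confines the maximizers to a compact set. The monotone limit therefore commutes with the supremum, and
$$V_*=\sup_s\{2\mathbb E_P\langle L,s\rangle-J_*(s)\}.$$
Both $V_*>0$ and $V(0)=\infty$ are equivalent to the existence of $s$ with $J_0(s)=0$ and $\mathbb E_P\langle L,s\rangle\ne0$.

For the lower bound, fix $s$ with $J_0(s)=0$ and take $\kappa>J_*(s)$. Use (A.5) with $n_*=\Lambda/b$ and $\varepsilon=n_*/(nb)$, which satisfies $\log(1/\varepsilon)=o(b)$. On $\{\rho_j>0\}$ we have $\bar s_j^u=\bar s_j/(1+\langle u,\bar s_j\rangle/\sqrt{n_*})=0$, and $v_j^u\le\kappa$ for large $n$. So the first term of (A.5) vanishes unless some source covers no cell, an event of probability at most $Ke^{-M/C}$. Hence $\mathcal J(u)\le\kappa+o(1)$. Now (A.6) gives the lower bound $V_*$.

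For the upper bound, fix $\tau'\in(0,1]$ and run Algorithm 1 on $n'=\lfloor n_*/\tau'\rfloor$ records, taken from the sources in proportion to their sizes. The new value $b'$ lies between $b$ and $b+\log(n/n')$, so $\Lambda/(n'b')\to\tau'$. By Theorem 1, $n_*$ times the error is asymptotically at most $\tau'V(\tau')$. Let $\tau'\downarrow0$. ∎
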